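# An Asymptotically Sharp Measurement Threshold for Trained Unfolding Networks of Bounded Depth and Weight in Gaussian Block-Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether training can reduce the number of measurements that an unfolded network needs to recover all block-sparse signals. The dictionary is real Gaussian with $Q$ blocks of length $P$, of which $s$ are active. We let $Q\to\infty$ with $s/Q$ fixed and small, and with $P$ at most an arbitrary fixed multiple of $\ln(Q/s)$. We give an explicit threshold, sharp as $s/Q\to0$, which ranges from $2es\ln(Q/s)$ for short blocks to $4sP$ for long ones. Above it, Ada-BlockLISTA with identity weights converges linearly at a dimension-free rate. Below it, every network of bounded depth, linear width, bounded spectral norms and Lipschitz activations does hardly better than outputting zero on some noiseless signal. The weights may be arbitrary functions of the dictionary, so the bound covers every training procedure for such networks. It uses no complexity conjecture.

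**Index Terms:** Compressed sensing, block-sparse, deep unfolding, learned ISTA, linear convergence, phase transition, lower bounds

## 1. Introduction

Block-sparse signals have their nonzero entries in a few prescribed groups. They are commonly recovered by $\ell_{2,1}$ minimization [2] or by its proximal solver, Block-ISTA. Deep unfolding [3] truncates such a solver after a few iterations and learns its matrices from data.

Linear convergence has been proved for LISTA [4], ALISTA [5] and Ada-LISTA [6]. Fu, Monardo, Huang and Liu [1] proved it for Ada-BlockLISTA, which learns one weight matrix per block. These guarantees hold for all signals in a sparsity class, but they rest on coherence and so reach only sparsities of order $\sqrt N$ with $N$ measurements. A main hope behind unfolding is that learned weights can recover more nonzeros than the original algorithm [7]. The coherence theory does not say whether they can.

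An upper limit on what training achieves is hard to prove, because the weights can store the outcome of an unlimited computation on the dictionary. Lower bounds for first-order methods [15] allow only multiplications by the dictionary and its transpose. Low-degree bounds and the related conditional hardness results [16–19] also limit the computation performed on the dictionary. The rate bound in [5] concerns networks without false positives. Bias-free ReLU networks with one hidden layer cannot recover sparse vectors, whereas two hidden layers of unrestricted width can [20].

In this paper, we determine the limit for real Gaussian dictionaries, small $s/Q$ and $P=O(\ln(Q/s))$. Our main result, Theorem 2, is a lower bound for arbitrarily trained networks of bounded depth, linear width and bounded weights. Theorem 1 matches it with identity weights. Thus, within this class, training does not improve even the leading constant in the number of measurements. The two extreme values of the threshold are the sufficient conditions for convex recovery found by Donoho and Tanner [8] and by Stojnic [9]. To our knowledge, no matching lower bound for trained networks was known, even for $P=1$.

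Theorem 1 combines known tools: Stojnic's exponential use [10] of Gordon's inequality [11], and linear convergence under recovery conditions [12–14]. Theorem 2 uses the idea of planting a vector near the kernel of a Gaussian matrix [18, 21], polynomial majorants as in [22], and approximation through analyticity of a semigroup as in [23]. Two steps are new. We construct, for a *fixed* dictionary, sparse signals that are hidden from all low-degree polynomials of an underlying input vector. We then show that what is hidden from such polynomials is also hidden from networks.

Section 2 describes the model and the networks. Section 3 states and interprets the results. The proofs are in the Appendix.

*Notation:* The $q$-th block of $x$ is $x_q$, and $x_S$ keeps the blocks in $S$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_{2,1}=\sum_q\|x_q\|$. The symbols $\mathbb E_0$ and $\|\cdot\|_{L^p}$ refer to the standard Gaussian measure. The Hermite component of degree $d$ of a function $F$ is $F^{(d)}$. We put $F^{\le D}=\sum_{d\le D}F^{(d)}$, and $\mathsf U_\rho F=\sum_d\rho^dF^{(d)}$ is the Ornstein–Uhlenbeck operator. "With high probability" means with probability tending to one as $Q\to\infty$.

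## 2. System Model and Unfolded Networks

### 2.1. System Model

We observe
$$y=\Phi x^*+\varepsilon,\qquad \Phi=[\Phi_1,\dots,\Phi_Q]\in\mathbb R^{N\times M},\quad M=PQ,$$
where $G=\sqrt N\,\Phi$ has independent standard Gaussian entries. The signal class $\mathcal X$ consists of the vectors with at most $s$ nonzero blocks, each of norm at most $\zeta$. We normalize $\zeta=s^{-1/2}$, so that $\|x^*\|\le1$. The quantities
$$P,\qquad \beta=s/Q,\qquad n=N/s,\qquad L=\ln(1/\beta)$$
stay fixed as $Q\to\infty$. Rounding of $s$ and $N$ is ignored.

### 2.2. Brief Review of Ada-BlockLISTA

Starting from $x^{(0)}=0$, the network of [1] computes
$$z_q^{(t+1)}=x_q^{(t)}+\gamma^{(t)}\Phi_q^TW_q^T\big(y-\Phi x^{(t)}\big),\qquad x_q^{(t+1)}=z_q^{(t+1)}\Big(1-\theta^{(t)}/\|z_q^{(t+1)}\|\Big)_+ .\tag{1}$$
Under a condition on generalized block coherences, [1, Theorem 2] gives
$$\|x^{(t)}-x^*\|_{2,1}\le s\zeta e^{-c_1t}+c_2\sigma\qquad\text{for } x^*\in\mathcal X,\ \|\varepsilon\|\le\sigma .\tag{2}$$
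We want to know when such a guarantee is possible with a rate independent of the dimension.

### 2.3. General Trained Networks

**Definition 1.** The class $\mathcal N(T,K)$ consists of the maps $\Delta:v^{(0)}\mapsto v^{(T)}$ from $\mathbb R^N$ to $\mathbb R^M$ given by
$$v^{(t)}=\phi_t\Big(\sum_{i<t}A_{t,i}v^{(i)}\Big),\qquad t=1,\dots,T.$$
Each layer has at most $KM$ coordinates, and $\|A_{t,i}\|\le K$. The coordinates of a layer are partitioned into groups of size at most $K$. On each group, $\phi_t$ acts by an arbitrary $K$-Lipschitz map, which may differ from group to group.

Biases and thresholds are unrestricted. When their matrices have bounded spectral norm, the class contains (1) with tied or untied weights, LISTA, Ada-LISTA, their versions with momentum, and ReLU networks of linear width. It is invariant under the rescaling $\Delta\mapsto c\Delta(\cdot/c)$.

The best worst-case error that training can reach without noise is
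$$\mathcal E_{T,K}(\Phi)=\inf_{\Delta\in\mathcal N(T,K)}\ \sup_{x^*\in\mathcal X}\|\Delta(\Phi x^*)-x^*\|.$$
The infimum is taken after $\Phi$ is drawn. The zero network has error $1$.

## 3. Convergence Analysis

We first define the threshold. Let
$$\psi_k(w)=\tfrac12\big[k-w^2+k\ln(w^2/k)\big]$$
be the Chernoff exponent for the norm of a standard Gaussian vector in $\mathbb R^k$.

**Definition 2.** Let $b=b(P,L)>P$ solve $\psi_P(\sqrt b)=-L$. Put
$$f(X,Y)=\frac{(X-1)(1-Y)}{1-XY},\qquad \mathsf n(L,P,b)=\inf_{X>1,\ 0<Y<1/X}\frac{2L+P\ln(1/Y)+b\,f(X,Y)}{\ln X}.\tag{3}$$
The threshold is $n^*=\mathsf n\big(L,P,b(P,L)\big)$.

**Lemma 1.** *On $\{L,P\ge0,\ b>0\}$, the function $\mathsf n$ is continuous, homogeneous of degree one and nondecreasing in each argument. For $b=b(P,L)$,*
$$P+2L\le b\le(\sqrt P+\sqrt{2L})^2,\qquad \max\{2b,\,4P,\,2eL\}\le n^*\le5b .$$
*Moreover, $n^*/(2eL)\to1$ as $P/L\to0$, and $n^*/(4P)\to1$ as $P/L\to\infty$.*

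**Theorem 1 (Linear convergence above the threshold).** *For each $\delta\in(0,1/4)$ there is $\beta_0>0$ with the following property. Let $\beta\le\beta_0$, $P\ge1$ and $n\ge(1+\delta)n^*$. There are $\gamma,c_1,c_2>0$, independent of $Q$, such that with high probability the network (1) with*
$$W_q=I,\qquad\gamma^{(t)}=\gamma,\qquad\theta^{(t)}=\gamma\sqrt{b/N}\,(e^{-c_1t}+\sigma)$$
*satisfies*
$$\|x^{(t)}-x^*\|\le c_2(e^{-c_1t}+\sigma)$$
*for all $t$, all $x^*\in\mathcal X$ and all $\|\varepsilon\|\le\sigma$.*

**Theorem 2 (Failure of trained networks below the threshold).** *For each $\delta\in(0,1/4)$ and $C_0>0$ there is $\beta_0>0$ with the following property. Let $\beta\le\beta_0$, $1\le P\le C_0L$ and $0<n\le(1-\delta)n^*$. Then for all fixed $T$ and $K$, which may depend on $\beta$, $P$ and $n$,*
$$\mathbb P\big(\mathcal E_{T,K}(\Phi)\ge1-\delta\big)\longrightarrow1\qquad\text{as }Q\to\infty .$$

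Within these parameter ranges, the theorems have three consequences.

- **Linear convergence.** Below the threshold, no Ada-BlockLISTA with bounded layer matrices satisfies (2) with $c_1$ bounded away from zero. Otherwise we could project each block of $x^{(t)}$ onto the ball of radius $\zeta$. This gives noiseless Euclidean error at most $\sqrt2e^{-c_1t/2}$, contradicting Theorem 2.

- **Comparison with convex recovery.** The proof of Theorem 1 uses only a bound on $\|\Phi\|$ and the robust null space inequality (5) for $\ell_{2,1}$ minimization. By Theorem 2, that inequality fails below the threshold. Trained networks and this convex recovery condition therefore have the same threshold to leading order.

- **The obstruction is not a lack of information or stability.** An $N\times k$ submatrix of $\Phi$, with $2\le k\le N$, has least singular value at most $\epsilon$ with probability at most $(e\epsilon N/(N-k+1))^{N-k+1}$ [25, Proposition A.3]. If $n>2P$, a union bound shows that $\Phi$ is bounded below on $2s$-block-sparse vectors. Kirszbraun's theorem then gives an exact decoder with a dimension-free Lipschitz constant. For $2P<n\le(1-\delta)n^*$, no network in $\mathcal N(T,K)$ approximates it.

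| Decoder | $P/L$ small | $P/L$ large |
|---|---|---|
| Arbitrary Lipschitz map (sufficient) | $2sP$ | $2sP$ |
| Ada-BlockLISTA with $W_q=I$ (sufficient) | $2esL$ | $4sP$ |
| Any trained network in $\mathcal N(T,K)$ (necessary) | $2esL$ | $4sP$ |

**Table 1.** Leading-order number of Gaussian measurements for uniform recovery, with $Q\to\infty$ first and then $\beta\to0$ with $P/L$ bounded.

The idea behind Theorem 2 is as follows. For a unit vector $\bar u$, many more than $s$ blocks of $G^T\bar u$ have norm close to a level slightly below $\sqrt b$. We choose about $s$ of them at random as the support of a signal $x$, and write $x$ as its conditional mean plus a fluctuation $h$. Almost all the energy is in $h$. We then favor choices with $\Phi h\approx0$. Below the threshold, such choices are so numerous and evenly spread that no low-degree polynomial of $\bar u$ correlates with $h$. The measurements are nearly a function of $\bar u$ alone, so a bounded network misses $h$ as well.

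## 4. Conclusion

For real Gaussian dictionaries with small $s/Q$ and $P=O(\ln(Q/s))$, we found to leading order how many measurements a network of bounded depth, linear width and bounded weights needs for uniform block-sparse recovery. Ada-BlockLISTA attains this number with identity weights, and no training lowers it.

The result concerns worst-case signals, so it leaves room for learning to improve convergence constants or to exploit a signal prior. It shows that, at bounded weights and linear width, the required depth diverges below the threshold, but it gives no rate of divergence. Complex or structured dictionaries, including those of frequency agile radar, are not covered.

## References

[1] R. Fu, V. Monardo, T. Huang, Y. Liu, Theoretical linear convergence of deep unfolding network for block-sparse signal recovery, arXiv:2111.09801.

[2] Y. C. Eldar, P. Kuppinger, H. Bölcskei, Block-sparse signals: Uncertainty relations and efficient recovery, IEEE Trans. Signal Process. 58 (2010).

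[3] K. Gregor, Y. LeCun, Learning fast approximations of sparse coding, ICML, 2010.

[4] X. Chen, J. Liu, Z. Wang, W. Yin, Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds, NeurIPS, 2018.

[5] J. Liu, X. Chen, Z. Wang, W. Yin, ALISTA: Analytic weights are as good as learned weights in LISTA, ICLR, 2019.

[6] A. Aberdam, A. Golts, M. Elad, Ada-LISTA: Learned solvers adaptive to varying models, arXiv:2001.08456.

[7] B. Xin et al., Maximal sparsity with deep networks?, NeurIPS, 2016.

[8] D. L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009).

[9] M. Stojnic, Block-length dependent thresholds in block-sparse compressed sensing, arXiv:0907.3679.

[10] M. Stojnic, Lifting $\ell_1$-optimization strong and sectional thresholds, preprint, 2013.

[11] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Math. 1317 (1988).

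[12] L. Xiao, T. Zhang, A proximal-gradient homotopy method for the sparse least-squares problem, SIAM J. Optim. 23 (2013).

[13] V. Roulet, N. Boumal, A. d'Aspremont, Computational complexity versus statistical performance on sparse recovery problems, arXiv:1506.03295.

[14] M. J. Colbrook, V. Antun, A. C. Hansen, The difficulty of computing stable and accurate neural networks, Proc. Natl. Acad. Sci. 119 (2022).

[15] M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, COLT, 2020.

[16] T. Schramm, A. S. Wein, Computational barriers to estimation from low-degree polynomials, Ann. Statist. 50 (2022).

[17] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, I. Zadik, The Franz–Parisi criterion and computational trade-offs in high dimensional statistics, NeurIPS, 2022.

[18] Y. Ding, D. Kunisky, A. S. Wein, A. S. Bandeira, The average-case time complexity of certifying the restricted isometry property, arXiv:2005.11270.

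[19] J. A. Kelner, F. Koehler, R. Meka, D. Rohatgi, Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps, arXiv:2402.15409.

[20] S. Bamberger, R. Heckel, F. Krahmer, Approximating positive homogeneous functions with scale invariant neural networks, preprint, 2023.

[21] A. S. Bandeira, D. Kunisky, A. S. Wein, Computational hardness of certifying bounds on constrained PCA problems, arXiv:1902.07324.

[22] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, E. Viola, Bounded independence fools halfspaces, SIAM J. Comput. 39 (2010).

[23] A. Eskenazis, P. Ivanisvili, Polynomial inequalities on the Hamming cube, Probab. Theory Related Fields 178 (2020).

[24] E. M. Stein, Topics in Harmonic Analysis Related to the Littlewood–Paley Theory, Princeton University Press, 1970.

[25] N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).

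[26] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009).

## Appendix A. Convergence Proof

### A.1. Proof of Lemma 1

Monotonicity and homogeneity are clear from (3). Together they give lower semicontinuity, because every point near a given triple dominates $1-\epsilon$ times that triple. An infimum of linear functions is also upper semicontinuous.

The identity $2L=b-P-P\ln(b/P)$ gives $b\ge P+2L$. The upper bound on $b$ follows from $\psi_P''\le-1$ and $\psi_P(\sqrt P)=\psi_P'(\sqrt P)=0$.

The choice $(X,Y)=(2,1/4)$ gives $n^*\le5b$. From $\ln(bY/P)\le bY/P-1$ we get $2L+P\ln(1/Y)\ge b(1-Y)$. So the numerator in (3) is at least
$$b\,\frac{(1-Y)^2}{1/X-Y}\ge4b(1-1/X).$$
It is also at least $b(X-1)$. Using the first bound for $X\le4$ and the second for $X\ge4$ gives $n^*\ge3b/\ln4>2b$.

Next, $\mathsf n(1/2,0,1)=\inf_X X/\ln X=e$. For $X=e^a$ and $Y=e^{-a'}$ with $a'>a$,
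$$\frac1{f(X,Y)}=\frac1{e^a-1}-\frac1{e^{a'}-1}\le\frac1a-\frac1{a'},$$
since $1/(e^a-1)-1/a$ is increasing. Hence $a'+f\ge a'^2/(a'-a)\ge4a$, and the ratio $(a'+f)/a$ tends to $4$ when $a'=2a\to0$. Thus $\mathsf n(0,1,1)=4$. The remaining bounds follow by monotonicity, and the two limits by continuity. ∎

### A.2. Proof of Theorem 1

**Step 1.** We prove a null space inequality.

The pair $(L/b,P/b)$ lies in $[0,1]^2$. By continuity and compactness, a finite list of pairs $(X,Y)$, depending only on $\delta$, attains (3) within a factor $1+\delta/2$. Also $n^*\ge4L$. So for large $L$ we can choose $(X,Y)$ and $\alpha\in(0,1/4)$ such that, with $\lambda=\sqrt{sb}+\alpha\sqrt N<\sqrt N$,
$$N\ln X-2sL-sP\ln(1/Y)-\lambda^2f(X,Y)-2s/Y\ge\alpha N.\tag{4}$$
We claim that, with high probability, for all $h$ and all $|S|=s$,
$$\|\Phi h\|\ge\alpha\|h\|+\sqrt{b/N}\,\big(\|h_S\|_{2,1}-\|h_{S^c}\|_{2,1}\big).\tag{5}$$

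Put
$$\varpi(h)=\sqrt b\max_{|S|=s}\big(\|h_S\|_{2,1}-\|h_{S^c}\|_{2,1}\big),\qquad \mathsf m=\min_{\|h\|=1}\big(\|Gh\|-\varpi(h)\big).$$
Let $g_0\in\mathbb R$, $g\in\mathbb R^N$ and $\xi\in\mathbb R^M$ be standard Gaussians, independent of each other and of $G$. Gordon's inequality [11] says that $\mathsf m+g_0$ stochastically dominates $\|g\|-\max_{\|h\|=1}(\langle\xi,h\rangle+\varpi(h))$. By Cauchy–Schwarz this maximum is at most $\sqrt{sb}+V$, where
$$V^2=\max_{|S|=s}\Big[\|\xi_S\|^2+\sum_{q\notin S}(\|\xi_q\|-\sqrt b)_+^2\Big].$$
Therefore, for $c>0$,
$$\mathbb P(\mathsf m\le\alpha\sqrt N)\le e^{c\lambda-c^2/2}\;\mathbb Ee^{-c\|g\|}\;\mathbb Ee^{cV}.\tag{6}$$

Since $\psi_P''\le-1$, we have $\mathbb P(\|\xi_q\|>\sqrt b+z)\le\beta e^{-z^2/2}$ for $z\ge0$. Summing over $S$,
$$\mathbb Ee^{(1-Y)V^2/2}\le\binom QsY^{-sP/2}\Big(1+\beta\frac{1-Y}Y\Big)^Q\le\exp\Big(sL+\frac{sP}2\ln\frac1Y+\frac sY\Big).$$
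We combine this with $cV\le c^2/(2-2Y)+(1-Y)V^2/2$.

Let $\nu=Y/(1-Y)$, and choose $w\in(\lambda,\sqrt N)$ and $c$ with $c=\psi_N'(w)=(w-\lambda)/\nu$. By Chernoff's bound and concavity, $\mathbb P(\|g\|\le z)\le\varrho e^{cz}$ for all $z\ge0$, where $\varrho=e^{\psi_N(w)-cw}$. Hence
$$\mathbb Ee^{-c\|g\|}\le\varrho\big(1+\ln(1/\varrho)\big)=O(N)\varrho .$$
The terms involving $c$ and $w$ in the exponent of (6) add up to
$$\psi_N(w)-\frac{(w-\lambda)^2}{2\nu}\le\frac12\Big[(X-1)w^2-\frac{(w-\lambda)^2}\nu-N\ln X\Big]\le\frac12\big[\lambda^2f(X,Y)-N\ln X\big].$$
The last step maximizes over $w$. By (4), the probability in (6) is $O(N)e^{-\alpha N/2}$, which proves (5).

**Step 2.** We bound the error of each layer.

Take $\gamma=(2+\sqrt{M/N})^{-2}$, so that $\gamma\|\Phi\|^2\le1$ with high probability. Put $R_t=e^{-c_1t}+\sigma$ and $d_t=\|x^{(t)}-x^*\|$. Layer $t$ is a proximal gradient step for
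$$\mathcal F(x)=\tfrac12\|y-\Phi x\|^2+R_t\sqrt{b/N}\,\|x\|_{2,1}.$$
By [26, Lemma 2.3],
$$2\gamma\big(\mathcal F(x^{(t+1)})-\mathcal F(x^*)\big)\le d_t^2-d_{t+1}^2 .$$
With $h=x^{(t+1)}-x^*$, inequality (5) gives
$$\mathcal F(x^{(t+1)})-\mathcal F(x^*)\ge\tfrac12\|\Phi h\|^2-(\sigma+R_t)\|\Phi h\|+\alpha R_td_{t+1}\ge\alpha R_td_{t+1}-2R_t^2 .$$

Let $c_2=4/\alpha$, and let $c'>0$ solve $c'^2+2\gamma\alpha c'=c_2^2+4\gamma$. Then $c'<c_2$, and $d_t\le c_2R_t$ implies $d_{t+1}\le c'R_t$. Setting $e^{-c_1}=c'/c_2$ gives $d_{t+1}\le c_2R_{t+1}$. The induction starts from $d_0\le1$. ∎

## Appendix B. From Polynomials to Networks

**Lemma 2.** *For $p\ge2$ and $\epsilon>0$ there are real numbers $a_0,\dots,a_D$ such that, in every dimension, each centered $1$-Lipschitz function $F$ satisfies*
$$\Big\|F-\sum_{d\le D}a_dF^{(d)}\Big\|_{L^p}\le\epsilon .$$

*Proof.* Differentiating along $u\cos\theta+u'\sin\theta$, for independent Gaussian vectors $u,u'$, gives
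$$\|F-\mathsf U_\rho F\|_{L^p}\le\sqrt p\,\arccos\rho .$$
In particular $\|F\|_{L^p}\le2\sqrt p$. It suffices to approximate $\mathsf U_\rho F$ for a fixed $\rho<1$.

By Stein's theorem [24, Chapter III], $\mathsf U_{e^{-w}}$ is a holomorphic family of contractions on $L^p$ for $|\arg w|<\pi/p$. By hypercontractivity, $\mathsf U_z$ is holomorphic with norm at most $2$ for $|z|<1/(2\sqrt p)$. So $\mathsf U_z$ is holomorphic with norm at most $2$ on an open rectangle that contains $[0,\rho]$ and does not depend on the dimension.

Let $\varphi$ map the unit disc conformally onto this rectangle, with $\varphi(0)=0$ and $\varphi(z_1)=\rho$. By Cauchy's estimate, the Taylor series of $z\mapsto\mathsf U_{\varphi(z)}F$ converges at $z_1$ at a dimension-free geometric rate. Its $k$-th coefficient is a fixed combination of $F^{(0)},\dots,F^{(k)}$. Truncate the series and take real parts. ∎

**Proposition 1.** *Let $M=O(N)$. Let $\mu=\mu_N$ be laws of pairs $(u,\bar h)\in\mathbb R^N\times\mathbb R^M$ with $\|\bar h\|=1$. Suppose that for every $D$ there is $C_D$, independent of $N$, such that*
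$$|\mathbb E_\mu p(u)|\le C_D\|p\|_{L^2},\qquad|\mathbb E_\mu\langle\mathbf p(u),\bar h\rangle|\le C_DN^{-1/4}\|\mathbf p\|_{L^2}\tag{7}$$
*for all polynomials $p$ and polynomial maps $\mathbf p$ of degree at most $D$. Then, for fixed $T,K$, every sequence $F\in\mathcal N(T,K)$ with $\|F(0)\|=O(\sqrt N)$ satisfies*
$$\mathbb E_\mu\langle F(u),\bar h\rangle=o(\sqrt N).$$

*Proof.* Call a sequence of maps $\mathbb R^N\to\mathbb R^{O(N)}$ a *field* if its Lipschitz constants and the Gaussian means of its coordinates are uniformly bounded. Put
$$[F]_\mu=\limsup_N\big(N^{-1}\mathbb E_\mu\|F\|^2\big)^{1/2},$$
and define $[F]_0$ in the same way for the Gaussian measure. A field satisfies $\sum_dd\|F^{(d)}\|_{L^2}^2=O(N)$, so $[F-F^{\le D}]_0=O(D^{-1/2})$.

**Step 1.** We transfer polynomial averages from the Gaussian measure to $\mu$.

Take finitely many Hermite components of fields whose coordinates are split into the same groups of bounded size. Let $Y_j(u)$ collect their values on group $j$. For polynomials $p_j$ with uniformly bounded degrees and coefficients, put $\Sigma=N^{-1}\sum_jp_j(Y_j)$. We claim that
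$$\mathbb E_\mu\Sigma-\mathbb E_0\Sigma\to0.\tag{8}$$
By (7), it is enough to show that the Gaussian variance of $\Sigma$ tends to zero.

For a field $F$ and $0<\rho<1$, the map $\mathsf U_\rho F$ is a field, and
$$\Big\|F^{(d)}-\rho^{-d}\Big(\mathsf U_\rho F-\sum_{i<d}\rho^iF^{(i)}\Big)\Big\|_{L^2}\le\rho\|F\|_{L^2}.$$
By induction on $d$, for every $\epsilon>0$ each $F^{(d)}$ is within $\epsilon\sqrt N$ in $L^2$ of a field.

By the Poincaré inequality and hypercontractivity, each moment of $Y_j$ is bounded uniformly in $j$ and $N$. Clipping the arguments of $p_j$ to $[-R,R]$ therefore changes $\Sigma$ by $O(1/R)$ in $L^2$. Replacing the Hermite components by the approximating fields changes the clipped average by $O_R(\epsilon)$. The result has Lipschitz constant $O(N^{-1/2})$, so its variance tends to zero. Letting $N\to\infty$, then $\epsilon\to0$, then $R\to\infty$ proves (8).

**Step 2.** We pass through the layers.

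Call a field $F$ *regular* if $[F-F^{\le D}]_\mu\to0$ as $D\to\infty$. We show that every layer is a constant vector plus a regular field. This holds for the input. It is preserved by sums and, after centering, by bounded linear maps. Absorbing constants into the activations, it remains to treat $x=\phi(z)$, where $z$ is centered and regular and $\phi(0)=0$.

Fix $\epsilon\in(0,1)$. The constants $C$ below do not depend on $\epsilon$ or $R$. By Jackson's theorem, the activation $\phi_j$ of group $j$ is within $\epsilon$, on the cube of half-width $R$, of a polynomial map $q_j$ of degree at most $d=\lceil CR/\epsilon\rceil$. For fixed $R$ and $\epsilon$, the coefficients of $q_j$ are bounded uniformly in $j$ and $N$. Chebyshev's growth bound on lines through the origin gives, for all $v$,
$$\|\phi_j(v)-q_j(v)\|^2\le\epsilon^2+CR^2(2\|v\|/R)^{2d}.\tag{9}$$

Lemma 2 provides a fixed finite combination $\tilde z$ of Hermite components of $z$ with $\|\tilde z_j-z_j\|_{L^{2d}}\le\epsilon$ for all $j$. Then $\|\tilde z_j\|_{L^{2d}}\le C\sqrt d$. For large $R$, the right side of (9) at $v=\tilde z_j$ has Gaussian mean at most $2\epsilon^2$. That right side is a polynomial, so (8) gives
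$$[\phi(\tilde z)-q(\tilde z)]\le C\epsilon\quad\text{under both measures.}$$

By regularity of $z$ and (8),
$$[z-\tilde z]_\mu\le\limsup_D[z^{\le D}-\tilde z]_\mu=\limsup_D[z^{\le D}-\tilde z]_0\le C\epsilon .$$
Hence $[x-q(\tilde z)]\le C\epsilon$ under both measures. Applying (8) once more,
$$[q(\tilde z)-x^{\le D}]_\mu=[q(\tilde z)-x^{\le D}]_0\le C\epsilon+CD^{-1/2}.$$
As $\epsilon$ is arbitrary, $x$ is regular.

For the output $F$ we have $\|F\|_{L^2}=O(\sqrt N)$, so (7) gives $\mathbb E_\mu\langle F^{\le D},\bar h\rangle=O_D(N^{1/4})$. Since $[F-F^{\le D}]_\mu\to0$, the proposition follows. ∎

## Appendix C. Proof of the Lower Bound

We first prove the inequality through which the threshold enters. We then construct the hard signals and deduce Theorem 2.

### C.1. An Inequality for Two Overlaps

**Lemma 3.** *Suppose that $\max(b_0,P')\le n'\le\mathsf n(L_0,P',b_0)$. For $0<a<1$, $|r|<1$ and $|v|\le1$,*
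$$\Psi(a,r,v):=\frac{n'}a\ln\frac{1-r^2}{1-a^2v^2}+P'\ln\frac{1-v^2}{1-r^2}+\frac{2b_0(v-r)(r-av)}{(1-a)(1-r^2)}\le2L_0 .$$
*The middle term is omitted when $P'=0$.*

*Proof.* By continuity, assume $|v|<1$ and $v\ne-r$. Put
$$Y=\frac{1-v^2}{1-r^2},\qquad A=Y+\frac{(1-a)(r+v)^2}{(1+a)(1-r^2)}>Y .$$
Expansion gives
$$A-1=\frac{2(r+v)(r-av)}{(1+a)(1-r^2)},\qquad\frac{1-a^2v^2}{1-r^2}=1+a(A-1)+\frac{(1-a)(r-av)^2}{(1+a)(1-r^2)}\ge A^a .$$
Consequently
$$\Psi\le-n'\ln A+P'\ln Y+b_0\frac{(1-Y)(A-1)}{A-Y}.$$
There are three cases.

- If $A<1$, the last term is $-b_0f(1/A,Y)$, and (3) gives $\Psi\le2L_0$.
- If $A\ge1$ and $Y\ge1$, the last term is nonpositive and $P'\ln Y\le n'\ln A$. So $\Psi\le0$.
- If $A\ge1>Y$, the last term is at most $b_0(A-1)/A\le n'\ln A$. So $\Psi\le0$. ∎

### C.2. Construction of the Hard Signals

Put $L_0=(1-\delta/2)L$, $b_0=b(P,L_0)$ and $\lambda^2=sb_0$.

**Proposition 2.** *Let $n=(1-\delta)n^*$ and $1\le P\le C_0L$, with $L$ sufficiently large in terms of $\delta$ and $C_0$. There is a Lipschitz map $m:\mathbb R^P\to\mathbb R^P$ with $m(0)=0$, applied block by block, for which the following holds.*

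*For each fixed $\epsilon\in(0,1/L]$, with probability bounded away from zero as $Q\to\infty$, the norm $\|\Phi\|$ is bounded and there is a law $\mu$ of pairs $(u,x)$ such that:*

1. *$\|u\|$ has the $\chi_N$ distribution, and $x/\lambda\in\mathcal X$;*
2. *$h=x-m(G^Tu/\|u\|)$ satisfies $\big|\|h\|/\lambda-1\big|\le\delta/4$ and $\|\Phi h\|\le3\epsilon\lambda$;*
3. *$(u,h/\|h\|)$ satisfies (7), with constants independent of $Q$ and $\Phi$.*

*Proof.* In this proof, $C$, $c$ and $O(\cdot)$ depend only on $\delta$ and $C_0$. The notation $o(\cdot)$ refers to $L\to\infty$. It is uniform in $P$, $\epsilon$ and all overlaps, once $Q$ is large. By Lemma 1, both $b_0$ and $n$ are of order $L$.

**Step 1.** We define the signals and their weights.

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that is positive exactly on $(-1,1)$. For $v\in\mathbb R^P$ let
$$p(v)=p_0\,\vartheta(\|v\|-\sqrt{b_0}),\qquad m(v)=\sqrt{b_0}\,p(v)\,v/\|v\|,$$
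where $p_0$ is chosen so that $\bar p:=\mathbb E_0p=(1-1/L)\beta$. Call $\{p>0\}$ the *shell*, and let $\pi_0$ be its Gaussian measure.

By Stirling's formula, the $\chi_P$ density equals $e^{-L_0+o(L)}$ at all radii in the shell. Hence $\pi_0=e^{-L_0+o(L)}$ and $p_0=e^{-\delta L/2+o(L)}$. For every fixed $k$,
$$p_0L^k=o(1),\qquad p_0^2\pi_0QL^k=o(s).\tag{10}$$
The map $m$ is odd, and its first two derivatives are bounded by $\ell=Cp_0\sqrt L$.

Draw a standard Gaussian $u\in\mathbb R^N$ independently of $G$. Put $\bar u=u/\|u\|$ and $g=G^T\bar u$. Include each $q$ in a set $S$ independently with probability $p(g_q)$, and let
$$x_q=1_{\{q\in S\}}\sqrt{b_0}\,g_q/\|g_q\|,\qquad h=x-m(g),\qquad\bar h=h/\|h\|.$$
Given $g$, the blocks of $h$ are independent and centered.

Let $\mathcal T$ be the event that

- $(1-2/L)s\le|S|\le s$;
- at most $2\pi_0Q$ blocks of $g$ lie in the shell;
- $|\langle g,h\rangle|\le Q^{2/3}$.

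It has high probability by Chebyshev's inequality. On $\mathcal T$, (10) gives $\|m(g)\|=o(\lambda)$ and $\|h\|=(1+o(1))\lambda$.

Define
$$H(g,\xi)=\sum_q\big[\xi_q^T\nabla m(g_q)\xi_q-\langle g_q,m(g_q)\rangle\big].$$
For a sufficiently large constant $C$, let $\mathcal G$ be the event that
$$\|G_I\|^2\le CL\max(|I|,s)\quad\text{for all sets }I\text{ of blocks},\tag{11}$$
$$|H(G^Tu_1,G^Tu_2)|\le s\quad\text{for all orthonormal }u_1,u_2.\tag{12}$$
Here $G_I$ consists of the column blocks in $I$.

With $\kappa=1-\epsilon^2$ and $G^\perp=(I-\bar u\bar u^T)G$, set
$$W=\epsilon^{-(N-1)}\exp\Big(-\frac{\kappa}{2\epsilon^2}\|G^\perp\bar h\|^2\Big),\qquad V=W\cdot1\big\{\mathcal T,\ \mathcal G,\ \|G^\perp\bar h\|\le2\epsilon\sqrt N\big\}.$$
For given $G$, the law $\mu$ reweights $(u,S)$ in proportion to $V$. Whenever it is defined, properties 1 and 2 hold, because $V$ does not depend on $\|u\|$ and $Gh=G^\perp h+\langle g,h\rangle\bar u$.

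**Step 2.** We show that $\mathbb EV\to1$.

Reweighting by $W$ leaves the law of $(u,g,S)$ unchanged and multiplies $G^\perp\bar h$ by $\epsilon$. So the reweighted matrix can be written as
$$G=G^0-(1-\epsilon)(G^0)^\perp\bar h\bar h^T,$$
with $G^0$ standard Gaussian. With high probability $\|(G^0)^\perp\bar h\|\le2\sqrt N$, so it remains to check $\mathcal G$.

The Gaussian norm bound and a union bound over $I$ give (11) for $G^0$. It follows for $G$ with a larger constant.

For (12) we use a continuity estimate. Suppose that two pairs $(g,\xi)$ come from unit vectors and from matrices satisfying (11). Suppose they differ arbitrarily on at most $s$ blocks, by at most $d\le1$ on each of at most $k$ further blocks, and nowhere else. Each summand of $H$ and its gradient are bounded by $C\ell(1+\|g_q\|^2+\|\xi_q\|^2)$. Hence the two values of $H$ differ by at most
$$C\ell L(s+dk).\tag{13}$$

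For fixed orthonormal $u_1,u_2$ and the matrix $G^0$, the summands $H_q$ are independent. They are centered, by Gaussian integration by parts. They vanish off the shell and satisfy $|H_q|\le\ell(\|\xi_q\|^2+CL)$. By (10), $\mathbb Ee^{\pm L^3H_q}\le1+\beta$, so
$$\mathbb P(|H|>s/2)\le2\exp(s-sL^3/2).$$

A $\beta^3$-net of orthonormal pairs has $e^{O(sL^2)}$ elements, so with high probability $|H|\le s/2$ on the net. Moving to a nearest net point changes only $O(\beta^2QL)\le s$ blocks by more than $\beta^2$. Thus (13) applies with $(d,k)=(\beta^2,Q)$.

Replacing $G^0$ by $G$ changes only the shell blocks of the planted vector $g$. Outside $S$, it changes each by $O(p_0\sqrt L)$. Thus (13) applies with $(d,k)=(Cp_0\sqrt L,2\pi_0Q)$. Both errors are $o(s)$ by (10), which proves (12).

**Step 3.** We begin the second moment and treat small overlaps.

Take two copies $(u,S)$ and $(u',S')$ with the same $G$, the sets being drawn independently given $(G,u,u')$. Put $r=\langle\bar u,\bar u'\rangle$, $\tau=\langle\bar h,\bar h'\rangle$ and
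$$\xi=\frac{g'-rg}{\sqrt{1-r^2}},\qquad\xi'=\frac{g-rg'}{\sqrt{1-r^2}},\qquad z=\langle\xi,\bar h\rangle,\qquad z'=\langle\xi',\bar h'\rangle.$$
Integrating over the $N-2$ rows of $G$ orthogonal to $\bar u$ and $\bar u'$ gives
$$\mathbb E[WW'\mid u,u',g,g',S,S']=\epsilon^{-2}(1-\kappa^2\tau^2)^{-(N-2)/2}\exp\Big(-\frac{\kappa(z^2+z'^2)}{2\epsilon^2}\Big).\tag{14}$$
When using (14), we discard the indicators in $VV'$ but keep those of their consequences that involve only the conditioning variables.

Condition on $(u,u',g,g',S)$, with the first copy in $\mathcal T$. Then $\langle h,h'\rangle$ is a sum of independent centered terms bounded by $b_0$, with total variance at most $2p_0sb_0^2$. When both copies are in $\mathcal T$, we have $\|h\|\|h'\|\ge\lambda^2/2$. By Bennett's inequality, the conditional probability that the second copy is in $\mathcal T$ and $|\tau|\ge t$ is at most
$$2\exp\Big(-\frac{st}4\ln\Big(1+\frac t{4p_0}\Big)\Big).$$

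The function $t^{-1}\ln(1+t/(4p_0))$ is decreasing. Also $\ln(1/p_0)=(\delta/2+o(1))L$ and $n=O(L)$. So there is a constant $\tau_0\in(0,1/2)$ for which this bound is at most $2e^{-2Nt^2}$ whenever $t\le\tau_0$. For $|\tau|\le\tau_0$, (14) is at most $\epsilon^{-2}e^{N\tau^2}$. Uniformly in $u,u'$,
$$\mathbb E[VV';|\tau|\le\tau_0]\le C\epsilon^{-2},\qquad\mathbb E[VV'|\tau|;|\tau|\le\tau_0]\le C\epsilon^{-2}N^{-1/2}.\tag{15}$$

**Step 4.** We describe the pairs with $VV'>0$.

Let $J=S\cap S'$, $j=|J|$ and $k=|S|+|S'|$. Since $|\tau|\le j/s+o(1)$, the remaining case $|\tau|>\tau_0$ has $j\ge\tau_0s/2$. For $q\in J$, let $c_q$ be the cosine of the angle between $g_q$ and $g_q'$. Put
$$\bar s=\frac k2+s\epsilon^2,\qquad a=\frac j{\bar s}<1,\qquad v=\frac1j\sum_{q\in J}c_q,\qquad w_q=\frac{c_q-r}{1-r^2}.$$
We need four estimates.

*(i) The conditional means contribute little.* Along a great circle $u_\theta$ through $\bar u$ and $\bar u'$, the function $\langle G^T\dot u_\theta,m(G^Tu_\theta)\rangle$ has period $\pi$ and derivative $H(G^Tu_\theta,G^T\dot u_\theta)$. Its values at the two points are $\langle\xi,m(g)\rangle$ and $-\langle\xi',m(g')\rangle$. By (12), the quantity $B=\langle\xi,x\rangle+\langle\xi',x'\rangle$ satisfies
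$$\big|B-z\|h\|-z'\|h'\|\big|\le2s\sqrt{1-r^2}.\tag{16}$$

*(ii) Close signals have close directions.* Put
$$\mathsf d=\epsilon^2+\frac{\|x-x'\|^2}{2\lambda^2}=\frac{\bar s}s(1-av).$$
We have the identity
$$\sqrt{1-r^2}\,B=(1-r)\big(\langle g,x\rangle+\langle g',x'\rangle\big)-\langle g-g',x-x'\rangle .$$
Both $\langle g,x\rangle$ and $\langle g',x'\rangle$ equal $(1+o(1))\lambda^2$. By (11), the last inner product is $O(\lambda\sqrt{1-r}\,\|x-x'\|)$. Since $|z|,|z'|\le2\epsilon\sqrt N$, (16) now gives $1-r\le C\mathsf d$. The same argument applies to $(-u',-x')$, so
$$1-r^2\le C(1-a^2v^2).\tag{17}$$

*(iii) The overlap of the fluctuations follows that of the signals.* Apply (11) to the shell blocks of $g$ and $g'$. With (10), this gives
$$\|m(g)-m(g')\|=o(\lambda)\sqrt{1-r}=o(\lambda\sqrt{\mathsf d}).$$
Also $\big||S|-|S'|\big|\le\min(2s/L,\,2s\mathsf d)=o(s\sqrt{\mathsf d})$. Hence
$$\|h-h'\|=\|x-x'\|+o(\lambda\sqrt{\mathsf d}),$$
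$$\|h\|^2-\|h'\|^2=b_0(|S|-|S'|)+o(\lambda^2\sqrt{\mathsf d})=o(\lambda^2\sqrt{\mathsf d}).$$
Substitute these into $2(1-\tau)\|h\|\|h'\|=\|h-h'\|^2-(\|h\|-\|h'\|)^2$. We obtain $1-\kappa\tau=(1+o(1))\mathsf d$. Repeating with the opposite sign,
$$1-\kappa^2\tau^2=(1+o(1))(1-a^2v^2).\tag{18}$$

*(iv) The $w_q$ are bounded on average.* For $r\ge0$, (11) gives
$$\sum_{q\in J}(1-c_q)\le CL^{-1}\|(g-g')_J\|^2\le Cs(1-r).$$
The case $r<0$ is symmetric. Thus
$$\sum_{q\in J}|w_q|=O(s),\qquad w:=\frac1j\sum_{q\in J}w_q=\frac{v-r}{1-r^2}=O(1).\tag{19}$$

**Step 5.** We show that, for independent $u$ and $u'$,
$$\mathbb E[VV';|\tau|>\tau_0]\le e^{-cN}.\tag{20}$$

Fix $r,S,S'$. The conditional probability of $(S,S')$ is at most $\prod_{q\in S}p(g_q)\prod_{q\in S'}p(g_q')$. Let $\nu$ be the law with density $p/\bar p$ relative to the standard Gaussian. Under $\nu$, the direction is uniform and independent of the radius, whose density is at most $e^{o(L)}$. After extracting the factor $\bar p^{\,k}$, the blocks behave as follows.

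For $q\in S\setminus J$, the block $g_q$ has law $\nu$, and $\xi_q$ is an independent standard Gaussian. The same holds with primes on $S'\setminus J$. These blocks contribute $\sqrt{b_0(k-2j)}\,\Xi$ to $B$, where $\Xi$ is standard normal and independent of the blocks in $J$.

For $q\in J$, write $R=\|g_q\|$ and $R'=\|g_q'\|$. Relative to $\nu\otimes\nu$,the pair $(g_q,g'_q)$ has the Mehler density
$$(1-r^2)^{-P/2}\exp\Big(rRR'w_q-\frac{r^2(R-R')^2}{2(1-r^2)}\Big).$$
It contributes $\sqrt{b_0(1-r^2)}\,(R+R')w_q$ to $B$.

Both radii are $\sqrt{b_0}+O(1)$. So by (19), the first terms of the exponents add up to $jb_0rw+o(sL)$. The factor involving $R-R'$ integrates over the radii to at most $e^{o(L)}\sqrt{1-r^2}$ per block. Moreover, (16) becomes
$$z\|h\|+z'\|h'\|-\sqrt{b_0(k-2j)}\,\Xi=2b_0j\sqrt{1-r^2}\,\big(w+o(1)\big).$$
By Cauchy–Schwarz, the square of the left side is at most
$$\Big[\frac{\kappa(z^2+z'^2)}{\epsilon^2}+\Big(1-\frac1L\Big)\Xi^2\Big]\cdot(1+o(1))\,2b_0\bar s(1-a).$$

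Move $w$ toward zero, without crossing zero, to a point $w_*\in L^{-1}\mathbb Z$. Use a shift that is $o(1)$ but large enough to absorb both errors. Then
$$\frac{\kappa(z^2+z'^2)}{2\epsilon^2}\ge jb_0\frac{a(1-r^2)}{1-a}w_*^2-\frac12\Big(1-\frac1L\Big)\Xi^2.\tag{21}$$
Integration over $\Xi$ costs a factor $\sqrt L$, and $w_*$ takes $O(L)$ values.

Put $v_*=r+(1-r^2)w_*$, so that $|v^2-v_*^2|=o(1)(1-r^2)$. By (17),
$$1-a^2v^2=(1+o(1))(1-a^2v_*^2).$$
The ratio $(1-v^2)/(1-r^2)$ is concave in $w$ and equals $1$ at $w=0$. Considering separately whether it is below or above $1$, we get
$$1-v^2\le(1+o(1))(1-v_*^2).$$

It remains to integrate the directions. For independent uniform directions and any $y>0$,
$$\mathbb P(1-v^2\le y)\le\big(C\sqrt P\,y^{(P-1)/2}\big)^j.\tag{22}$$
This is trivial for $P=1$. Otherwise $1-c_q^2$ has the Beta$(d,1/2)$ law with $d=(P-1)/2$, whose distribution function is at most $y^d$. Hence $\mathbb Ee^{-\theta(1-c_q^2)}\le\Gamma(d+1)\theta^{-d}$. Since $j^{-1}\sum_q(1-c_q^2)\le1-v^2$, Chernoff's bound with $\theta=d/y$ gives (22).

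The density of $r$ is at most $\sqrt N(1-r^2)^{(N-3)/2}$. Combining it with (14), (18), (21), (22) and the Mehler factors, the contribution of $(S,S',w_*)$ is at most
$$\epsilon^{-2}\sqrt N\,\bar p^{\,k}\,e^{o(sL)}\int_{\{|r|<1,\ |v_*|\le1\}}\exp\Big(\frac j2\Psi(a,r,v_*)\Big)\frac{dr}{\sqrt{1-r^2}},\tag{23}$$
where $\Psi$ has parameters $P'=P-1$ and $n'=(N-2)/\bar s=(1+o(1))n$.

We check the hypothesis of Lemma 3. Since $n\ge1.5b$, we have $n'\ge\max(b_0,P')$. The function $b(P,\cdot)$ is concave and nonnegative, so $b_0\ge(1-\delta/2)b$. By Lemma 1,
$$\mathsf n(L_0,P-1,b_0)\ge(1-\delta/2-o(1))\,n^*\ge n'.$$
Thus the integral in (23) is at most $\pi e^{jL_0}$.

For given $|S|$, $|S'|$ and $j$, the sum of $\bar p^{\,k}$ over the pairs of sets is at most
$$\frac{Q^{k-j}\beta^k}{j!\,(|S|-j)!\,(|S'|-j)!}\le e^{3s}e^{-jL}.$$
There are polynomially many choices of these sizes, and $j\ge\tau_0s/2$. The total is therefore at most $\exp(-\delta\tau_0sL/4+o(sL))$, which proves (20).

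**Step 6.** We deduce (7).

Now let $u$ and $u'$ be standard Gaussian vectors with correlation $\rho\in(0,1)$. Their joint density is at most $((1+\rho)/(1-\rho))^{N/2}$ times that of two independent $N(0,(1+\rho)I)$ vectors. The weights depend only on directions. So for a small constant $\rho$, the expectation in (20) is still exponentially small, while (15) is unchanged.

Put $\mathsf v(u)=\mathbb E[V\mid G,u]$ and $\mathsf w(u)=\mathbb E[V\bar h\mid G,u]$, with Hermite expansions taken in $u$. Then
$$\mathbb E_G\sum_d\rho^d\|\mathsf v^{(d)}\|_{L^2}^2=\mathbb E[VV']\le C\epsilon^{-2},$$
$$\mathbb E_G\sum_d\rho^d\|\mathsf w^{(d)}\|_{L^2}^2=\mathbb E[VV'\tau]\le C\epsilon^{-2}N^{-1/2}.$$

The normalizing constant $Z=\mathsf v^{(0)}$ has mean tending to one and bounded second moment. By Paley–Zygmund, $Z\ge1/2$ with probability bounded away from zero. By Markov's inequality, we may also require the two sums to be at most $C_\epsilon$ and $C_\epsilon N^{-1/2}$, for a large enough $C_\epsilon$.

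On this event $\mathcal G$ holds, so $\|\Phi\|$ is bounded. Finally,
$$\mathbb E_\mu p=Z^{-1}\mathbb E_0[\mathsf v\,p],\qquad\mathbb E_\mu\langle\mathbf p,\bar h\rangle=Z^{-1}\mathbb E_0\langle\mathsf w,\mathbf p\rangle$$
for polynomials $p$ and polynomial maps $\mathbf p$. Cauchy–Schwarz gives (7) with $C_D=2\sqrt{C_\epsilon}\,\rho^{-D/2}$. ∎

### C.3. Proof of Theorem 2

A network can ignore rows and rescale its input, at the cost of a constant factor in $K$. We may therefore assume $n=(1-\delta)n^*$. Let $\Lambda\ge1$ bound the Lipschitz constants of all maps in $\mathcal N(T,K)$. Apply Proposition 2 with $\epsilon=\min\{1/L,\ \delta/(24\Lambda)\}$.

**Step 1.** We bound the error on the event of Proposition 2.

Take any sequence of dictionaries in that event, and any networks $\Delta\in\mathcal N(T,K)$ with worst-case error at most $1$. In particular $\|\Delta(0)\|\le1$. Put
$$\tilde x(u)=m(\Phi^Tu)/\lambda,\qquad F(u)=\sqrt N\big[\Delta(\Phi\tilde x(u))-\tilde x(u)\big].$$
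Since $\|\Phi\|$ and $\sqrt N/\lambda$ are bounded, $F\in\mathcal N(T+2,K')$ for a fixed $K'$. Proposition 1 gives
$$\mathbb E_\mu\big\langle\Delta(\Phi\tilde x)-\tilde x,\ \bar h\big\rangle\to0.$$

The signal $x^*=x/\lambda$ lies in $\mathcal X$. Because $\|u\|$ has the $\chi_N$ distribution, $\mathbb E_\mu\|x^*-\tilde x-h/\lambda\|\to0$. Using $\|\Phi h\|\le3\epsilon\lambda$,
$$\liminf_{Q\to\infty}\ \mathbb E_\mu\big\langle x^*-\Delta(\Phi x^*),\ \bar h\big\rangle\ge1-\frac\delta4-3\epsilon\Lambda>1-\frac\delta2 .$$
The sequences were arbitrary. So for large $Q$ we have $\mathcal E_{T,K}(\Phi)\ge1-\delta/2$ throughout the event, whose probability is bounded away from zero.

**Step 2.** We raise the probability to one.

The class $\mathcal N(T,K)$ does not depend on $\Phi$, and $\|x^*\|\le1$. Hence $\mathcal E_{T,K}$ is a $\Lambda/\sqrt N$-Lipschitz function of $G$. By Gaussian concentration, it lies within $\delta/4$ of its mean except with exponentially small probability. Step 1 forces that mean to be at least $1-3\delta/4$ for large $Q$. Therefore $\mathcal E_{T,K}(\Phi)\ge1-\delta$ with high probability. ∎
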